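# Universal Analog Computation in the Presence of Frozen Noise

Claude

*Autonomous unpublished manuscript*

**Analog noise that is drawn afresh at every step reduces a bounded analog system to a finite automaton. We consider noise that is drawn only once: an unknown smooth function is added to the transition function and then stays fixed. We show that every decidable language is recognized by a smooth system with a bounded state space of fixed dimension, in spite of any such perturbation that is small together with finitely many of its derivatives. The perturbation need not respect any symmetry, invariant set, or wiring diagram. In particular, every decidable language is recognized by a recurrent tanh net for a whole open set of weights.**

## 1 Introduction

An analog device deviates from its design in two ways. Some errors, such as thermal noise, are renewed at every step. Others are fixed when the device is built: weights are inexact, units that should be independent are weakly coupled, and no activation function has quite its intended shape. We call errors of the second kind *frozen noise*.

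Without noise, bounded analog systems can simulate Turing machines (Moore, 1990; Siegelmann & Sontag, 1991). Maass and Orponen (1998) proved that under fresh noise they recognize only regular languages, and asked which features of the noise cause this loss. Related limitations are due to Casey (1996), Maass and Sontag (1999), and Ben-Hur, Roitershtein, and Siegelmann (2004). The same collapse occurs under arbitrary perturbations of bounded amplitude (Asarin & Bouajjani, 2001; Bournez, Graça, & Hainry, 2013).

One would expect frozen noise to be equally destructive. A bounded system has to keep a long tape in very fine digits of its state, and a fixed error of size $\varepsilon$ changes all digits beyond the first $\log(1/\varepsilon)$ at every step. Indeed, Moore (1998) conjectured that universal computation is neither a stable nor a generic property of finite-dimensional systems. The robust simulations of Graça, Campagnolo, and Buescu (2008) avoid the difficulty by using an unbounded state space. Those of Cotler and Rezchikov (2024) tolerate errors in the initial state, but use an exact transition function.

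We show in theorem 1 that this expectation is wrong. There is a nonempty $C^r$-open set of smooth systems on a box all of which carry out the same arbitrary computation. Thus the ability to compute can survive every sufficiently small smooth perturbation. By corollary 2 the same holds for ordinary sigmoidal nets, where all weights may be perturbed, including those that were meant to be zero.

The result concerns computability, not efficiency. The simulation is very slow, the tolerated noise is very small, and the system reads its input at its own pace. We do not claim structural stability, or the efficient encodings that Cotler and Rezchikov require.

Our proof uses two earlier ideas. The first comes from quantum control: a systematic error can be cancelled by repeating it in suitably transformed coordinates (Brown, Harrow, & Chuang, 2004; Khodjasteh, Lidar, & Viola, 2010). Closest to our use are the self-correcting sequences of Bouland and Giurgică-Tiron (2021), in which all gates are faulty. The second is the self-simulation of Gács (1986), in which a machine simulates a more reliable copy of itself.

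Two further difficulties arise here. In quantum control the errors are matrices, whereas ours are arbitrary smooth functions. Moreover, the correcting sequence is there supplied by a flawless external controller, whereas our system has to generate it, and thereby makes further errors. We meet the first difficulty by sampling and amplifying the error function (lemma 3). We meet the second with two program counters, each of which drives the cancellation of the errors made in reading the other.

Section 2 defines the model, and section 3 states the main result. Section 4 describes an analog counter machine, and section 5 develops the cancellation method. In section 6 we show that the machine simulates itself with half the noise. Section 7 completes the proof.

## 2 Preliminaries: Computational Systems and Frozen Noise

We use the maximum norm on $\mathbf R^d$. We write $\|e\|_r$ for the largest of the supremum norms of $e$ and of its derivatives of order at most $r$, where derivatives are normed as multilinear maps.

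Let $\Sigma_0=\{-1,1\}$, $\sqcup=0$, and $\Sigma=\Sigma_0\cup\{\sqcup\}$. A *smooth system* consists of a box $\Omega\subset\mathbf R^d$, an initial state $x^0$, a transition function $s:\Omega\times\Sigma\to\operatorname{int}\Omega$ that is $C^\infty$ in its first argument, and four regions $Q,F_0,F_1,F_\#$. The regions are finite unions of rational polytopes. The last three are pairwise disjoint, and $Q\subseteq F_\#$.

The system processes a stream $a_1a_2\dots$ over $\Sigma_0$. At any time one symbol is *current*, initially $a_1$. In a state in $Q$ the system receives the current symbol, and in any other state it receives $\sqcup$. It *answers* $b\in\{0,1\}$ whenever it is in $F_b$ and its latest earlier visit to $F_0\cup F_1\cup F_\#$ was to $F_\#$. The next symbol then becomes current. The system *recognizes* $L\subseteq\Sigma_0^+$ if, for every stream and every $i$, the $i$th answer exists and equals 1 exactly when $a_1\dots a_i\in L$.

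The system recognizes $L$ *in spite of frozen noise of size $(r,\varepsilon)$* if it still recognizes $L$, with the same regions, when $x^0$ is replaced by any state within distance $\varepsilon$, and $s$ is replaced by any function

$$\tilde s(x,a)=s(x,a)+e_a(x),\qquad \|e_a\|_r\le\varepsilon\quad(a\in\Sigma).$$

The system has no information about the functions $e_a$.

**Remark.** This input convention gives no protection against fresh noise. One step after an answer, the distribution of the state is a mixture of noise densities, and it determines the probabilities of all later answers on any continuation of the input. The proof of theorem 1 of Maass and Orponen (1998) applies to these distributions.

**Remark.** Some bound on derivatives is necessary. A smooth perturbation of arbitrarily small amplitude can make $s$ map a fine finite grid into itself. Hence for $r=0$ only regular languages are recognized.

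## 3 Systems with Frozen Noise Recognize All Decidable Languages

**Theorem 1.** *There are constants $k$ and $r$ with the following property. For every decidable $L\subseteq\Sigma_0^+$, there are $\varepsilon>0$ and a smooth system of dimension $k$ that recognizes $L$ in spite of frozen noise of size $(r,\varepsilon)$. Its initial state lies in the image of $s(\cdot,\sqcup)$.*

*For every $d\ge k$, the system $(x,\theta)\mapsto(s(x,a),0)$ on $\Omega\times[-1,1]^{d-k}$ also recognizes $L$ in spite of frozen noise of this same size. Here the initial value of $\theta$ is arbitrary, and the regions ignore $\theta$.*

**Corollary 1.** *A language is recognized by a smooth system in spite of frozen noise of some size $(r,\varepsilon)$ with $\varepsilon>0$ if and only if it is decidable.*

**Proof.** One direction is theorem 1. For the other, choose a perturbed system that has a rational initial state and is given by polynomials with rational coefficients. It can be simulated exactly. ∎

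**Corollary 2.** *Let $\sigma:\mathbf R\to(-1,1)$ be smooth and nonconstant, for example $\sigma=\tanh$. Every decidable language $L$ is recognized by a recurrent net*

$$p\mapsto\sigma(Wp+w^0+aw^1),\qquad p\in[-1,1]^d,$$

*in spite of frozen noise of some size $(r,\varepsilon')$ with $\varepsilon'>0$. In particular, the parameters $(W,w^0,w^1)$ for which the net recognizes $L$ contain a nonempty open subset of $\mathbf R^{d^2+2d}$.*

**Proof.** Take $s$ from theorem 1 and extend it smoothly to real $a$. For smooth nonpolynomial $\sigma$, nets with one hidden layer approximate smooth functions on compact sets together with their derivatives up to any given order (Pinkus, 1999, theorem 4.1). So some function $V\sigma(W_0x+w^0+aw^1)$ with rational $V$ is within $\varepsilon/2$ of $s$ in $\|\cdot\|_r$. The map $s(\cdot,\sqcup)$ constructed below is locally invertible somewhere, so $V$ has rank $k$ if the approximation is close enough.

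Put $W=W_0V$, and complete $V$ by rows $V'$ to an invertible matrix. In the coordinates $x=Vp$, $\theta=tV'p$, the net is

$$(x,\theta)\mapsto\bigl(V\sigma(W_0x+w^0+aw^1),\ tV'\sigma(W_0x+w^0+aw^1)\bigr).$$

For small $t>0$ this is within $\varepsilon/2$ of $(s(x,a),0)$. Use the preimages under $V$ of the regions. Start in $\sigma(W_0x^*+w^0)$, where $s(x^*,\sqcup)=x^0$. Noise on $[-1,1]^d$ extends to $\mathbf R^d$ with a bounded increase of norm, so theorem 1 applies if $\varepsilon'$ is small. ∎

**Remark.** Corollary 2 also allows each unit to have its own activation function, close to $\sigma$ in $C^r$. One obtains a single universal net by letting $L$ be the set of codes of triples (machine, input, $t$) such that the machine accepts the input within $t$ steps.

## 4 An Analog Counter Machine

Let $\ell$ be a large integer, and put

$$h=2^{-\ell},\qquad N=h^{-33^2},\qquad \tau=N^{-2}.$$

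Constants in $O(\cdot)$ do not depend on $h$, while those in $O_h(\cdot)$ may. We always fix $h$ before we choose the noise level.

A *gate* changes one coordinate of $x\in\mathbf R^k$. We use

$$D_i:x_i\mapsto2x_i,\qquad I_i:x_i\mapsto-x_i,\qquad S_{ij}:x_i\mapsto x_i+x_j\quad(i\ne j),$$

$$T_i^t:x_i\mapsto x_i+t,\qquad M_i^t:x_i\mapsto\frac{x_i}{1-tx_i},\qquad C_i^t:x_i\mapsto\frac{x_i}{\sqrt{1-2tx_i^2}}.$$

The last three are the flows of the vector fields $\partial_i$, $x_i^2\partial_i$, and $x_i^3\partial_i$.

A machine also has a finite *store*, whose content $\mu$ lies in one of the sets

$$\mathcal M_j=\{\#,*,0,1\}\times(\mathbf Z/2^{j+1}\mathbf Z)^2,\qquad j\ge0.$$

The first component is the *output register*. A *store operation* adds $\pm1$ to one of the two residues, or applies to the register a transposition of $*$ with another value. All store operations are invertible. The *store test* reports which residues are zero.

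A *machine* is a finite flowchart that acts on $x\in\mathbf R^k$. Each node carries one of the following instructions:

- a gate $D_i^{\pm1}$, $I_i$, $S_{ij}^{\pm1}$, $T_i^{\pm1}$, $M_i^{\pm\tau}$, or $C_i^{\pm\tau^2}$;
- a store operation, or a branch on the store test;
- a *query*, which branches on the current input symbol;
- a *read* of coordinate $i$, which requires $|x_i-v|\le1/N$ for some integer $0\le v\le N$, and branches on whether $v=0$.

All instructions require $|x|\le8N$, and only gates change $x$. The *normalized coordinates* of an instruction are $y=x/N$, except that $y_i=N(x_i-v)$ for a read.

A *realization of size $(\eta,\varepsilon)$* modifies a machine in two ways. First, the exponents of each $G\in\{M_i,C_i\}$ are multiplied by a factor $1+\eta_{G,\mu}$, where $|\eta_{G,\mu}|\le\eta$. We continue to call the resulting maps *ideal*. Second, an instruction with ideal map $g$ acts as

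$$(x,\theta)\mapsto\bigl(g(x)+e(y,\theta),\ f(y,\theta)\bigr),\qquad\|(e,f)\|_r\le\varepsilon,$$

where $\theta\in[-1,1]^{d-k}$. The functions $e$ and $f$ may depend on the node, on $\mu$, on $v$ in a read, and on the symbol in a query. None of our estimates will depend on $d$.

Suppose that a finite sequence of smoothly invertible maps $g_t$ is replaced by maps $g_t+e_t$ with $\|e_t\|_r=O_h(\varepsilon)$. Let $\psi_t$ and $\tilde\psi_t$ be the ideal and the perturbed partial products. Then, in $\|\cdot\|_r$,

$$\psi_{\rm last}^{-1}\circ\tilde\psi_{\rm last}=\mathrm{id}+\sum_t(D\psi_t)^{-1}\,(e_t\circ\tilde\psi_{t-1})+O_h(\varepsilon^2).\tag{4.1}$$

This follows by summing the differences $\psi_t^{-1}\circ\tilde\psi_t-\psi_{t-1}^{-1}\circ\tilde\psi_{t-1}$ and applying Taylor's formula to the smooth maps $\psi_t^{-1}$.

Our machine will be an interpreter for finite *tables*. A table describes a process with two positive integer *addresses* $A$ and $B$, a *position* $p\in\{1,2,3,4\}$, a *message* from a finite set, and a data vector $z\in\mathbf R^k$. The message determines which of two kinds of step comes next.

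- An *$A$-step* inspects $A$, $p$, and the message, and updates these three. It leaves $B$ and $z$ alone.
- A *$B$-step* inspects $B$, $p$, and the message, and performs at most one action. It then updates $B$ and the message, using the outcome of the action. It leaves $A$ and $p$ alone.

An action is a query, a store test, a store operation, a table gate applied to $z$, or a local gate. With $c$ standing for $h$ or $h^{33}$, the *table gates* are:

- $D_i^{\pm1}$, $I_i$, $S_{ij}^{\pm1}$, and multiplication of one coordinate by $c^{\pm1}$;
- $T_i^t$ with $t=\pm\tau$, $t\in c\mathbf Z$, or $t\in c(1-c)\mathbf Q$;
- $M_i^t$ and $C_i^t$ with $t=\pm1$ or $t\in(1-c)\mathbf Q$.

A *local gate* at coordinate $i$ assumes that $z_i/\tau$ is close to an integer $0\le v\le N$. Let $\zeta=Z_v(z)$ be $z$ with $z_i$ replaced by $z_i/\tau-v$. The local gate applies a table gate, or the identity, in the coordinates $\zeta$. Its outcome tells whether $v=0$. No action may involve coordinate $p$.

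The parameters in a table are symbolic, so the table does not depend on $\ell$. We call $\ell$ *admissible* if all exponents $t$ in the table are integer multiples of $\tau$. This holds for every large $\ell$ such that the odd parts of the denominators in the table divide $2^\ell-1$.

We factor the ideal map of each step as $g''\circ g'$, in order to specify where its error is recorded. Normally $g'=\mathrm{id}$. For multiplication by $1/c$ we take $g''=\mathrm{id}$. For a local gate we apply this rule in the coordinates $\zeta$, and include $Z_v$ in $g'$ and $Z_v^{-1}$ in $g''$.

**Lemma 1.** *There are constants $k,m_0$ and a machine $U$ with the following property. Fix a table and $r$. Let $\ell$ be large and admissible, and let $\eta,\varepsilon$ be small. A realization of $U$ that holds a code for the table and $\ell$ performs each step as*

$$z\mapsto g''\bigl(z'+e(z',\xi,\theta)\bigr),\qquad\theta\mapsto f(z',\xi,\theta),\qquad z'=g'(z).$$

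*Here $\xi=B/N$ in an $A$-step, and $\xi=A/N$ in a $B$-step. The functions $e,f$ are defined for $(z',\xi)$ in a neighborhood of 0 that is independent of $h$, and*

$$\|(e,f)\|_r=O(h^{-m_0}\varepsilon).$$

*For a given realization and code, they depend only on the inspected address, $p$, the message, $\mu$, and the outcome, including $v$ for a local gate.*

**Proof.** Between steps, $x$ is an integer vector plus $z/N$. The integer parts serve as counters, which are changed by $T_i^{\pm1}$ and tested by reads. The address $A$ is in counter $p$, and $B$ is in counter 5. The counters from 6 onward hold the code, $p$, and the message.

A fixed number of counters bounded by $N/2$ can simulate a Turing machine that uses space $O(\log N)$: split its two stacks cyclically into several shorter stacks, and store these as integers. The routines below need only such space, with an absolute constant once $\ell$ is large. We choose $k$ so that several counters are left over. Then $U$ can empty the counters of all coordinates that an action needs, by moving their contents elsewhere.

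During a step, $U$ never reads or changes the coordinate that holds the address it does not inspect. So its instruction sequence is independent of that address, and we may let $\xi$ vary over a real interval.

To apply a table gate, $U$ empties the relevant counters and doubles these coordinates until $x_i=z_i$. It applies the gate by repeating its own instructions, and then scales back. A translation by $\tau$ is obtained exactly as the commutator of $T_j^1$ with the map $x_i\mapsto x_i+\tau x_j$, which is a conjugate of $S_{ij}$ by a power of $D_j$.

For a local gate, $U$ first has to find $v$. For $j=0,1,\dots$ it brings coordinate $i$ to the value

$$u=2(v+\zeta_i)-(2j+1).$$

It applies $C_i^{-N^2/2}$, multiplies by $N$, and adds 1. The result is

$$1+\frac{Nu}{\sqrt{1+N^2u^2}}=1+\operatorname{sgn}u+O(N^{-2}).$$

A read now gives the sign of $u$, after which $U$ undoes these gates. The first negative sign occurs at $j=v$. Knowing $v$, the machine converts to the coordinates $\zeta$, applies the gate, and converts back.

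Each step takes $N^{O(1)}$ instructions. Regard the ideal intermediate states as functions of $(z',\xi)$. In the normalized coordinates of the next instruction they have $C^r$ norm $O(1)$, and the inverses of their derivatives with respect to $z'$ have $C^r$ norm $N^{O(1)}$. All these exponents are absolute. The bounds are immediate except during the sign test. There, for complex $|\zeta_i|\le1/4$, we have $1/2\le|u|\le2N+2$ and $\operatorname{Re}u^2\ge|u|^2/2$. Hence $1\le|1+tu^2|=O(N^4)$ for $0\le t\le N^2$, and the last displayed estimate holds on the complex disk, with the sign taken at its center. Cauchy's estimates give the bounds on derivatives. The lemma now follows from equation 4.1. ∎

Finally, we give $U$ a *start-up routine*. The code may also contain the program and the current state of a finite controller whose instructions are queries, store tests, and store operations. The routine starts from $x=\mathbf n+z/N$, where the integer vector $\mathbf n$ holds the code and $|z|\le1/2$. It executes one instruction of the controller, and forms the code $\mathbf n'$ with the new controller state. By halvings and translations it replaces $z$ with

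$$\tau\bigl(\mathbf n'+z/(2N)\bigr).\tag{4.2}$$

Then it begins to interpret the table.

## 5 Cancelling Frozen Noise to First Order

In this section $c$ is $h$ or $h^{33}$, treated as a variable. Both $1/N$ and $\tau/c$ are positive powers of $c$. We write $x$ for the data vector, and $\psi^*e=(D\psi)^{-1}(e\circ\psi)$ for the pullback of a vector field $e$.

Consider a graph whose vertices we call *places*. Each edge carries a table gate or the identity, and has a reverse edge that carries the inverse. We assume that the places are connected by identity edges. We also assume that at each place, each table gate is available through a closed path whose other edges are identity edges.

A *letter* is an edge together with a *label*, which is a positive multiple of a fixed integer $\Lambda_0$. Labels will later be addresses. A *word* is a path of letters with distinct labels, executed from left to right. It has *depth at most $m$* if all its partial products $\psi$ are analytic in $(c,x)$ near $(0,0)$ and vanish there, and $c^m(D\psi)^{-1}$ is analytic there. All words below have finite depth. A *loop* is a closed word whose product is the identity, even if the exponents of each $M_i$ and $C_i$ are multiplied by a factor that depends on the place.

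An *error* assigns a vector field $e_o(x,\xi)$ to each edge $o$. The *effect* of a word $w$ with letters $(o_t,\lambda_t)$ is

$$E_w=\sum_t\psi_t^*\,e_{o_t}(\cdot,\lambda_t/N),\qquad\psi_t=g_t'\circ g_{t-1}\circ\dots\circ g_1.$$

This is the first-order term in equation 4.1. If $w$ has product $g$, then $E_{ww'}=E_w+g^*E_{w'}$.

Until the end of this section, errors are polynomials with rational coefficients. Effects then have components in

$$\mathcal R=\mathcal R_0[1/c],\qquad\text{where }\mathcal R_0=\mathbf Q[x/c][[c]].$$

A $\mathbf Q((c))$-linear operator $P$ on $\mathcal R^k$ is *bounded* if $P\mathcal R_0^k\subseteq c^{-m}\mathcal R_0^k$ for some $m$. Examples are operators that multiply each monomial by a rational number, and pullbacks by the *basic gates*

$$D_i^{\pm1},\quad I_i,\quad S_{ij}^{\pm1},\quad T_i^{\pm\tau},\quad M_i^{\pm1},\quad C_i^{\pm1}.$$

The basic gates are the machine gates of section 4, conjugated by a scaling with factor $\tau$.

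For a linear function $F$ of the error, we write $F\equiv0$ if $F$ is a finite sum $\sum_lP_lE_{w_l}$ with bounded $P_l$ and loops $w_l$. Bounded operators preserve this congruence. The loops may be taken at any one place, by connecting them to it along identity edges.

We first show that every $F\equiv0$ is, to high accuracy, the effect of a single loop.

**Lemma 2.** *For every $Y\in c\,\mathbf Q[[c,x]]^k$, the map $x+Y$ agrees to any prescribed order in $(c,x)$ with the product of a word of depth 0.*

**Proof.** Give the field $c^jx^\alpha\partial_i$ the order $2j+|\alpha|-1$. Call a homogeneous field $X$ of positive order *attainable* if, for every $q\in\mathbf Q$, some word of depth 0 equals $x+qX$ up to higher orders. Products and commutators show that attainable fields are closed under rational linear combinations within one order, and under Lie brackets. They are also closed under conjugation by $GL_k(\mathbf Z)$, which is generated by the $S_{ij}$ and $I_i$.

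The table gates provide $c\partial_i$, $x_1^2\partial_1$, and $x_1^3\partial_1$. Brackets give $x_1^m\partial_1$ for all $m\ge2$. Conjugation gives $l(x)^mv$ for every integer linear form $l$ and integer vector $v$ with $l(v)=1$. For primitive $l$ these $v$ span $\mathbf Q^k$, and the powers $l^m$ span the forms of degree $m$. So all homogeneous fields in $x$ of degree at least 2 are attainable. Brackets with $c\partial_1$ give the remaining fields $c^jx^\alpha\partial_i$ with $j\ge1$. Now correct one order at a time. ∎

The next lemma lets us apply any bounded operator to an unknown field, although a word can only add up pullbacks of it. Nonlinear maps are essential here, since the gain error $\sum_ix_i\partial_i$ is unchanged by all linear ones. For two fields we write $F\approx F'$ if the coefficients of $x^\alpha$ in $F-F'$ are $O(c^{22n})$ for all $|\alpha|<n$.

**Lemma 3.** *Let $P$ be bounded and let $n$ be large. There are closed words $\Psi_j$ of depth at most $5n$, indexed by finitely many positive integers $j$, such that*

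$$\sum_j\Psi_j^*f(\cdot,\Lambda j/N)\approx Pf(\cdot,0)$$

*for every $f\in c^{-6n}\mathbf Q[[c,x,\xi]]^k$ and every positive integer $\Lambda$.*

**Proof.** Put $\omega=c^{5n}$. Let $\mathcal P$ be the space of rational polynomials of degree at most $40n$ in the variables $(x/c,j)$. For each $J\in\{\mathrm{id},I_1,\dots,I_k\}$, choose finitely many integer points $(u,j)$ with $j>0$ whose evaluation functionals span the dual of $\mathcal P$. A nonzero polynomial cannot vanish at all integer points with large $j$. Hence we can keep all the chosen values of $j$ at least $2^{40n+1}$ apart. To each chosen point attach the maps

$$\Psi_j(x)=cu+\omega J\bigl(x+\omega Y_j(x)\bigr),\qquad\Psi_{j+t}(x)=cu\pm\omega Jx\quad(0<t<2^{40n+1}).$$

The sign is $+$ if the binary digit sum of $t$ is even, and $-$ otherwise. The $Y_j$ are unknown fields of degree at most $n$ with coefficients in $c^{-2n}\mathbf Q[[c]]$.

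For $f\in\mathcal P^k$ we have

$$\begin{aligned}\Psi_j^*f(\cdot,j)&=\omega^{-1}(1+\omega DY_j)^{-1}Jf\bigl(u+(\omega/c)J(x+\omega Y_j),\,j\bigr)\\&=\omega^{-1}Jf(u,j)-DY_j\,Jf(u,j)+H_j.\end{aligned}$$

The term $H_j$ is the sum of $\omega(DY_j)^2(1+\omega DY_j)^{-1}Jf(u,j)$ and $c^{-1}$ times a power series in $c$, $x$, $\omega Y_j$, and $\omega DY_j$. Therefore $H_j=O(c^{-1})$, and a change of $Y_j$ by $O(c^m)$ changes $H_j$ by $O(c^{m+1})$. Likewise,

$$\Psi_{j+t}^*f(\cdot,j+t)=\pm\omega^{-1}Jf(u,j+t)+O(c^{-1}).$$

The terms of size $\omega^{-1}$ cancel in the sum over $t\ge0$, because this signed sum is a product of $40n+1$ difference operators (Prouhet's identity). What remains is $\mathcal L(Y)f+H(Y)f$, where

$$\mathcal L(Y)f=-\sum_{(u,j)}DY_j\,Jf(u,j),$$

and $H$ is $O(c^{-1})$ and is a $c$-adic contraction.

Over $\mathbf Q$, the map $\mathcal L$ is onto the space of linear maps from $\mathcal P^k$ to fields of degree less than $n$. To see this, take a functional $\phi$ on $\mathcal P$, a field $X$ of degree less than $n$, and a field $Y$ with $\partial_iY=X$. The points for $J=\mathrm{id}$ can produce $\frac12DY\phi(f)$, and those for $J=I_i$ can produce $-\frac12DY\,I_i\phi(f)$. The sum is $\phi(f_i)X$, and such maps span the space.

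For large $n$, the coefficients of degree less than $n$ of $Pf(\cdot,0)$ are $O(c^{-2n})$. Using a rational right inverse of $\mathcal L$, the contraction principle gives $Y$ such that $\mathcal L(Y)f+H(Y)f$ has exactly these coefficients, for all $f\in\mathcal P^k$.

By lemma 2, replace each $x+\omega Y_j$ by a word that agrees with it to order $40n$. Follow it by sign changes, $5n$ multiplications of each coordinate by $c$, and translations. This gives words of depth at most $5n$, and changes the relevant coefficients by $O(c^{33n})$.

Now let $f$ be as in the statement. After the substitution $\xi=\Lambda j/N$, its terms of degree at most $40n$ in $(x,\xi)$ form a combination of elements of $\mathcal P^k$ with coefficients $O(c^{-6n})$. Its other terms lie in $c^{34n}\mathbf Q[x/c,j][[c]]^k$. They contribute $O(c^{29n})$ to the relevant coefficients on either side. ∎

**Lemma 4.** *Suppose that $F\equiv0$. For every large $n$ and every place, there is a loop $w$ at that place, of depth at most $10n$, such that for every error*

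$$(E_w-F)(c^{33}y)=O(c^{22n})$$

*as a formal series in $c$. The labels of $w$ can avoid any given finite set.*

**Proof.** For a bounded $P$, give fixed labels to the words $\Psi_j$ of lemma 3 and to their reverses. For a loop $w'$, let $G_P[w']$ be the product over $j$ of the loops

$$\Psi_j\ (w'\text{ with all labels increased by }\Lambda j)\ \Psi_j^{-1}.$$

If $w'$ has depth at most $5n$, lemma 3 gives

$$E_{G_P[w']}\approx E_{G_P[\emptyset]}+PE_{w'}.$$

The first term is the error made by the $\Psi_j$ and their reverses. We remove it by applying the construction to itself. Write $F=\sum_lP_lE_{w_l}$, and put

$$w_0=\prod_lG_{P_l}[\emptyset],\qquad w=\Bigl(\prod_lG_{P_l}[w_l]\Bigr)\ G_{-1}\bigl[\,w_0\,G_{-1}[\emptyset]\,\bigr].$$

Then

$$E_w\approx(E_{w_0}+F)+E_{G_{-1}[\emptyset]}-\bigl(E_{w_0}+E_{G_{-1}[\emptyset]}\bigr)=F.$$

The depth of $w$ is at most $10n$. At $x=c^{33}y$, the terms of degree at least $n$ in $x$ contribute $O(c^{23n})$ to $E_w$. They contribute $O(c^{32n-m})$ to $F$, for a fixed $m$. Finally, choose fresh labels for the $\Psi_j$ and their reverses, and choose the shifts $\Lambda$ as successively larger multiples of $\Lambda_0$. Then all labels are distinct and avoid the given set. ∎

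It remains to find out which errors can be cancelled in this way. We use two observations.

First, two words in basic gates and identities have congruent effects if they have the same endpoints, and the same product for all values of the factors on $M_i$ and $C_i$. This follows by appending the same reverse word to both. In particular, labels do not matter in congruences, and we write $e_o$ for the error of $o$ at a fixed reference label.

Second, let $\Pi_j$ be the operator that sets $x_j=0$ in a field and deletes its $j$th component. Abbreviate $T_j=T_j^\tau$. Then

$$(D_j^*-1)F\equiv0\ \text{ and }\ (T_j^*-1)F\equiv0\quad\text{imply}\quad F\equiv\Pi_jF.\tag{5.1}$$

Indeed, give $x^\alpha\partial_i$ the *weight* $\nu\in\mathbf Z^k$ obtained from $\alpha$ by subtracting 1 in coordinate $i$. Then $D_j^*$ multiplies it by $2^{\nu_j}$. By the first hypothesis, $F$ is congruent to its part with $\nu_j=0$. This part is $\Pi_jF+\phi\,x_j\partial_j$, where $\phi$ does not involve $x_j$. The second hypothesis gives $\tau\phi\,\partial_j\equiv0$, which proves the claim. Note that the $\Pi_j$ commute, and $\Pi_1\cdots\Pi_k=0$.

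The next lemma is an infinitesimal rigidity statement in the spirit of Weil (1964). It says that, apart from cancellable terms, noise only changes the coordinates and the exponents of $M_i$ and $C_i$.

**Lemma 5.** *Suppose that all basic gates are edges from a place to itself. There are a field $b$ and scalars $\delta_G$, linear in the errors of these edges, such that*

$$e_g\equiv b-g^*b\quad\text{for affine basic gates }g,\qquad e_{G^{\pm1}}\equiv b-(G^{\pm1})^*b\pm\delta_GX_G.$$

*Here $G$ is $M_i^1$ or $C_i^1$, and $X_G$ is its generating field. If $o$ is an identity edge to a second such place, with field $b'$, then $e_o\equiv b-b'$.*

**Proof.** Subtracting $b-g^*b$ from every $e_g$ does not change the effect of a loop at this place. We make two such subtractions.

Let $\Delta$ be one of the diagonal gates $D_i,I_i$. Since it commutes with $D_j$,

$$(1-D_j^*)e_\Delta\equiv(1-\Delta^*)e_{D_j}.$$

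For each weight $\nu\ne0$, let $j$ be the first index with $\nu_j\ne0$. Define the part of $b$ of weight $\nu$ as that of $e_{D_j}$, divided by $1-2^{\nu_j}$. After the subtraction, each $e_\Delta$ is congruent to a field of weight 0, that is, to a combination of the $x_i\partial_i$.

Next let $G$ be the time-one flow of a field $X$ among $\tau\partial_i$, $x_j\partial_i$ $(j\ne i)$, $x_i^2\partial_i$, and $x_i^3\partial_i$. Let $\nu$ be the weight of $X$. Put $\mathcal A_t=\int_0^t(G^u)^*du$. This is $t$ times a power series in $[X,\cdot]$ with constant term 1. The operator $[X,\cdot]$ either raises the order in $c$ or is locally nilpotent. So $\mathcal A_t$ is bounded and has a bounded inverse for integers $t\ne0$. Write $e_G=\mathcal A_1f$. The word $G^t$ then has effect congruent to $\mathcal A_tf$.

We have $\Delta^*X=\chi X$ for some $\chi\in\{\pm1,\frac12,2,4\}$, and hence $G^2\circ\Delta=\Delta\circ G^{2\chi}$. Therefore

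$$e_\Delta+\Delta^*\mathcal A_2f\equiv\mathcal A_{2\chi}f+(G^{2\chi})^*e_\Delta.$$

Since $\Delta^*\mathcal A_2=\chi^{-1}\mathcal A_{2\chi}\Delta^*$ and $(G^{2\chi})^*-1=\mathcal A_{2\chi}[X,\cdot]$, this gives

$$(\chi^{-1}\Delta^*-1)f\equiv[X,e_\Delta].$$

The left side has no part of weight $\nu$, and the right side is congruent to a field of weight $\nu$. So both sides are congruent to 0. Taking $X=\tau\partial_i$ for all $i$ shows that $e_\Delta\equiv0$. Taking $\Delta=D_j$ for all $j$ shows that $f$ is congruent to its part of weight $\nu$.

For $T_i$ and $S_{ij}$, the only fields of weight $\nu$ are the multiples of $X$. A second subtraction, with $b$ a combination of the $x_i\partial_i$, makes all $e_{T_i}\equiv0$ and preserves what we have shown. The relation $S_{ij}\circ T_j=T_i\circ T_j\circ S_{ij}$ then gives $(T_j^*-1)e_{S_{ij}}\equiv0$. Hence $e_{S_{ij}}\equiv0$.

For $X=x_i^{m+1}\partial_i$ with $m\in\{1,2\}$, we have $f\equiv x_i^m\sum_j\phi_jx_j\partial_j$ with scalars $\phi_j$. For $j\ne i$, the gate $G$ commutes with $T_j$. So $(T_j^*-1)f\equiv0$, and the term with $\phi_j$ drops out. Thus $e_G\equiv\phi_iX$. The formulas for inverse gates follow from the loops $gg^{-1}$.

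Finally, $o$ commutes with $g=D_j$ and $g=T_j$. Hence $(g^*-1)(e_o-b+b')\equiv0$ for these $g$. Apply implication 5.1 for all $j$. ∎

We need a second statement of this kind for the $A$-steps. Consider two *sites*, each with four places, one for each position $p$. At a place with position $p$, the table gates that do not involve coordinate $p$ are edges *with zero error*. The places of a site are joined pairwise by identity edges, called *moves*. Further identity edges join the two places with position 1, to each other or to themselves. Every gate is available at every place by a detour through moves.

**Lemma 6.** *For each place $V$ with position $p$, there is a field $\beta(V)$ of the form $\phi(x_p)\partial_p$, linear in the errors of the moves of its site, such that every identity edge $o$ from $V$ to $V'$ satisfies*

$$e_o\equiv\beta(V)-\beta(V').$$

**Proof.** Let $E_{VV'}$ be the effect of a path of identity edges from $V$ to $V'$. Up to congruence it does not depend on the path. Let $p,p'$ be the positions of $V,V'$. The operator $\pi_j=\prod_{i\ne j}\Pi_i$ projects onto the fields $\phi(x_j)\partial_j$.

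For $j\notin\{p,p'\}$, the gates $D_j$ and $T_j$ are free of error at both ends of the path. By implication 5.1, $E_{VV'}\equiv\Pi_jE_{VV'}$. In particular,

$$\pi_jE_{VV'}\equiv0\qquad(j\notin\{p,p'\}).\tag{5.2}$$

If $p\ne p'$, a gate $g$ on coordinate $p'$, applied at $V$, commutes with a gate $\hat g$ on coordinate $p$, applied at $V'$. Hence $(g^*-1)(\hat g^*-1)E_{VV'}\equiv0$ for such basic gates. Two applications of implication 5.1 give $(1-\Pi_p)(1-\Pi_{p'})E_{VV'}\equiv0$. Whether or not $p=p'$, it follows that

$$E_{VV'}\equiv\sum_j\pi_jE_{VV'}.$$

Let $V^\circ$ be the place of the same site as $V$ with the cyclically next position. Define $\beta(V)$ as $\pi_p$ applied to the error of the move from $V$ to $V^\circ$. Given $j$, replace $V$ by $V^\circ$ if $p=j$, and replace $V'$ by $V'^\circ$ if $p'=j$. Congruence 5.2 for the resulting pair says that

$$\pi_jE_{VV'}\equiv\pi_j\bigl(\beta(V)-\beta(V')\bigr).$$

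Sum over $j$. ∎

We now pass from formal series to real errors. Let a word of depth 0 have product $g$, which is a basic gate or the identity. Suppose that its effect is congruent to $F=b-g^*b'+\delta X$, as in lemma 5 or 6. Apply lemma 4 to the difference between $F$ and this effect, and insert the resulting loop at a point where the partial product is the identity. We call the result $w$ the *corrected word with parameter $n$*.

Truncate $b,b',\delta$ at order $c^{22n}$, which makes $b$ and $b'$ polynomial fields. Extend them to real $C^r$ errors by applying them to the Taylor polynomials of degree less than $r$. Then for $r\ge33n$, on any bounded set of $y$,

$$\bigl\|\,y\mapsto(E_w-F)(c^{33}y)\,\bigr\|_r=O(c^{22n})\max_o\|e_o\|_r.\tag{5.3}$$

For each of the finitely many monomial errors this is lemma 4, because the function is analytic apart from a pole in $c$. A Taylor remainder is evaluated along maps of $C^r$ norm $O(c)$, so it contributes only $O(c^{r-10n})$.

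## 6 The Machine Simulates Itself with Half the Noise

**Theorem 2.** *There are a table and an integer $r$ such that, for every large admissible $\ell$, there are $\varepsilon_0,K>0$ with the following property. Let a realization of $U$ with store $\mathcal M_j$ have size $(\eta,\varepsilon)$, where $\eta,\varepsilon\le\varepsilon_0$. When it interprets the table, it simulates exactly a realization of $U$ with store $\mathcal M_{j+1}$ and size*

$$(\eta+K\varepsilon,\ \varepsilon/2),$$

*provided that the input symbol stays fixed during each simulated query. The simulated state is*

$$x'=\frac{z+b(z)}{\tau},\qquad\theta'=\frac{\theta-\varphi(z)}{h^{r/2}},\tag{6.1}$$

*where the functions $b,\varphi$ have norm $O_h(\varepsilon)$ and depend on the simulated node and store content. The constants do not depend on $j$ or $d$.*

**Proof.** We construct the table from *outer* words, whose labels are values of $A$, and *inner* words, whose labels are values of $B$. The inner words cancel the errors of $A$-steps, and the outer words cancel the errors of $B$-steps.

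*The flowchart.* Add two bits to the finite control of $U$, to hold the leading bits of the two residues in $\mathcal M_{j+1}$. A carry is detected by a store test, made after an increment or before a decrement. We obtain a flowchart $\Gamma$ with store $\mathcal M_j$ that does not depend on $j$. It performs each instruction of $U$ in at most two instructions. Number its edges $\gamma=1,\dots,\Lambda_0-1$, and give each node $u$ two labels $\lambda_u^-$ and $\lambda_u^+$, all distinct.

*The outer words.* Here $c=h^{33}$, and the places are store contents. For an edge $\gamma$ from $u$ to $u'$, take the word

$$(\mathrm{out}_\gamma,\lambda_u^+)\ \ (\text{main letter})\ \ (\mathrm{in}_\gamma,\lambda_{u'}^-).$$

The letters $\mathrm{out}_\gamma$ and $\mathrm{in}_\gamma$ carry the identity and do not change the place, so each is a loop. If $u$ is a gate, the main letter is the corresponding basic gate. If $u$ is a store operation, it is an identity edge between two places. Otherwise it is absent.

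By lemma 5, the effect of this word is congruent to $b_\mu-g^*b_{\mu'}+\delta X$. Here $\mu,\mu'$ are the store contents before and after, and the last term occurs only for $M_i$ and $C_i$. Replace the word by the corrected word with parameter $n$, inserting the loop after the first letter and using fresh labels. The same word serves for all $\mu$. If $u$ is a read, do this in the coordinates $\zeta$, using local gates throughout. In that case the effect is congruent to 0, and the same word serves for all $v$.

An ordinary letter with label $\lambda$ occupies the address $A=\lambda$, which is both its *entry* and its *exit*. A letter $\mathrm{out}_\gamma$ has entry $\lambda$ and exit $\lambda+\gamma$. A letter $\mathrm{in}_\gamma$ has entry $\lambda+\gamma$ and exit $\lambda$. *Link* the exit of each letter to the entry of the next, and link $\lambda_u^-$ to $\lambda_u^+$. Each address has at most one incoming and one outgoing link, so links can be followed backward. Each entry bears the name of its letter, except that the entry of $\mathrm{out}_\gamma$ bears only the name of the node from which $\gamma$ starts.

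*The inner words.* The address $B$ is the program counter of the following cycle, which starts with $p=1$.

1. Fetch the name at address $A$.
2. Run the routine for that name.
   - For a gate or local gate, move to a position that it does not involve, apply it, and move back. At most three coordinates are involved, so such a position exists.
   - For a store operation, perform it.
   - For $\mathrm{in}_\gamma$, jump from $A$ to $A-\gamma$.
   - For a node $u$, perform its query, test, or read, if it has one. This determines an edge $\gamma$. Jump from $A$ to $A+\gamma$. A read is performed as an identity local gate, between two moves.
3. Follow the link from $A$.

A fetch, move, jump, or link traversal consists of a $B$-step that writes a command into the message, an $A$-step, and a $B$-step that takes the reply and advances $B$. The command names only the operation, not the context in which it is used.

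Consider for the moment only the errors of $A$-steps. Then we are in the setting of lemma 6. The sites are the pairs $(A,\mu)$ before and after an operation, and the labels are values of $B$. Replace every fetch, move, jump, link traversal, and store operation in the cycle by its corrected word, with $c=h$, parameter $33n$, and fresh labels. Replies inside the inserted loops are ignored. Each such word serves for all $A$ and $\mu$.

This completes the table. It starts at $A=\lambda_u^+$, where $u$ is the start node of $\Gamma$ with both extra bits 0. A copy of $\mathrm{out}_\gamma$ inside a correcting loop always takes the edge $\gamma$ again, since the symbol, store content, or integer $v$ on which it branches is constant during that outer word.

*The first-order error.* Put $r=3000n$. Below, $m_1$ is an absolute constant that absorbs $m_0$ and fixed powers of $N$. Consider the *segment* of the run that belongs to $\gamma$. It extends from the end of the link traversal into $\lambda_u^+$ to the end of the link traversal into $\lambda_{u'}^+$. All inserted words are loops, so the ideal map of the segment is exactly that of the main letter, whatever the $\eta_{G,\mu}$ are.

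We compute the effect of the segment with $\theta=0$ and with all $\eta_{G,\mu}=0$ in the partial products. Let $y$ be the normalized coordinates of the simulated instruction. The initial value of $z$, or of $\zeta$ for a read, is $y/N=(h^{33})^{33}y$. The two uses of estimate 5.3 have the following parameters.

| Words | $c$ | Scale of the data | Amplification by pullbacks | Accuracy |
|---|---|---|---|---|
| Inner | $h$ | $h^{33}$ | $h^{-330n}$ | $h^{726n}$ |
| Outer | $h^{33}$ | $1/N$ | $h^{-330n}$ | $h^{726n}$ |

The effect is the sum of a part due to $A$-steps and a part due to $B$-steps.

Every $A$-step lies in an inner word. At the start of such a word, $z$ is a function of $y$ of $C^r$ norm $O(h^{33})$. This also holds for reads, since $\tau v\le1/N$. So estimate 5.3 applies, and an inner word from $V$ to $V'$ contributes the pullback of $\beta(V)-\beta(V')$, up to $O(h^{396n-m_1}\varepsilon)$. A gate between two inner words does not involve the current position, and hence it preserves the current field $\beta$. The contributions therefore telescope to $\beta_u-g^*\beta_{u'}$. Here $\beta_u$ belongs to address $\lambda_u^+$, position 1, and the current store content.

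Assign each $B$-step to the outer letter whose address is held in $A$ at that moment. This divides each link traversal between two letters. Define the error of an outer letter as the sum of the errors of its $B$-steps, transported to the point where the error of that letter is recorded. These $B$-steps, and their partial products relative to that point, are determined by the kind of letter, $\mu$, and $v$. The label enters only through the variable $\xi$. So this is an error in the sense of section 5. Its $C^r$ norm on a fixed neighborhood of 0 is $O(h^{-330n-m_1}\varepsilon)$.

By estimate 5.3, the effect of the outer word is $b_\mu-g^*b_{\mu'}+\delta X$, up to $O(h^{396n-m_1}\varepsilon)$. The segment differs from the outer word in one respect. It omits the part $R_u$ of the preceding link traversal that is assigned to $\lambda_u^+$, and it includes the corresponding part $R_{u'}$.

For node $u$ and content $\mu$, put $b=b_\mu+\beta_u-R_u$. Define $b'$ in the same way for $u'$ and $\mu'$. Then the effect of the segment is

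$$b-g^*b'+\delta X+O(h^{396n-m_1}\varepsilon),\tag{6.2}$$

where the last term is measured in $C^r$ as a function of $y$. The field $b$ does not depend on the edge by which $u$ is entered or left.

*The remaining error.* The last step of a link traversal is always the same $B$-step, and its ideal map is the identity. Let $f$ be its function from lemma 1, and put $\varphi(z)=f(z,\lambda_u^+/N,0)$. Define the simulated instruction as the true map of its one or two segments, written in the coordinates of equation 6.1. Define its exponent factors by adding $\delta_G$ to $\eta_{G,\mu}$. This changes $\eta$ by $O_h(\varepsilon)$.

In equation 4.1 the errors are evaluated along the true run, whereas effects use the ideal run. To compare the two, observe that if maps $\Phi,\Phi'$ have $C^r$ norm $O(h)$, then

$$\|e\circ\Phi-e\circ\Phi'\|_r=O\bigl(\|e\|_r\,(\|\Phi-\Phi'\|_r+h^r)\bigr).\tag{6.3}$$

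The first term bounds the contribution of the Taylor polynomial of $e$, and the second bounds that of the remainder.

As functions of $(y,\theta')$, all arguments $(z',\xi,\theta)$ in the run have $C^r$ norm $O(h)$. They differ from those used in expression 6.2 by at most $h^{r/2}+O_h(\eta+\varepsilon)$. The inverse derivatives of the partial products have norm $O(h^{-660n-m_1})$. Estimate 6.3 also applies to the term $R_u$ in the change of coordinates, and the other terms of $b$ are polynomials of bounded degree.

The change of coordinates removes $b-g^*b'$ from expression 6.2, and the change of exponents removes $\delta X$. Hence the error in $x'$ has $C^r$ norm

$$O\bigl((h^{396n}+h^{r/2-660n})\,h^{-m_2}\varepsilon\bigr)+O_h\bigl((\eta+\varepsilon)\varepsilon\bigr),$$

where $m_2$ is an absolute constant. In the last step, $\theta$ starts at $O_h(\varepsilon)$ and $z$ changes by $O_h(\varepsilon)$. So by estimate 6.3, the final $\theta'$ has norm $O(h^{r/2-m_0}\varepsilon)+O_h(\varepsilon^2)$.

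Choose $n>m_0+m_2$, large enough for the finitely many congruences used above. This fixes the table and $r$. For every small $h$, the terms that are linear in $\varepsilon$ are at most $\varepsilon/4$. Then choose $\varepsilon_0$ so that the other terms are at most $\varepsilon/4$. ∎

**Remark.** The instructions that simulate an instruction depend only on its node, the store content, and its outcome, including $v$. They include a query only if the simulated instruction is a query. They act on the output register only if it is a transposition, and then only by that same transposition.

## 7 An Unbounded Hierarchy of Simulations

**Proof of theorem 1.** Two-counter machines can simulate Turing machines (Minsky, 1967). Hence there is a controller with two unbounded counters that repeats the following forever. It queries a symbol and computes the answer $b$ for the prefix read so far. It then takes the output register through the values $\#,*,b,*,\#$.

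Let $U$ hold the code of this controller, of the table of theorem 2, and of a large admissible $\ell$. Give it the store $\mathcal M_0$ with content $(\#,0,0)$. Consider a realization of size $(0,\varepsilon_1)$, where $\varepsilon_1$ is small and in particular $\max(1,2K)\,\varepsilon_1\le\varepsilon_0$. Start it with $|z|\le1/2$ and arbitrary $\theta$, and call it *level 0*.

Level 0 executes the first instruction of the controller in its start-up routine. From then on it simulates a realization with store $\mathcal M_1$, which we call level 1. By equations 4.2 and 6.1, level 1 starts in the state

$$x'=\mathbf n'+z/(2N)+O_h(\varepsilon_1),\qquad\theta'=O_h(\varepsilon_1).$$

This is again a legal initial state. So level 1 executes the second instruction of the controller, then simulates level 2, and so on. Level $j$ has size at most $(2K\varepsilon_1,\,2^{-j}\varepsilon_1)$, and hence theorem 2 applies at every level.

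We claim that at every level each instruction is applied within its domain and has the same outcome as without noise. Suppose that this holds for the first $t$ instructions of every level. At level $j$, it then holds throughout the start-up routine and the simulation of the first $t$ instructions of level $j+1$. These comprise more than $t$ instructions. The claim follows by induction from $t=0$. The proviso of theorem 2 is met, because by the preceding remark the output register, and hence the current symbol, does not change during a simulated query.

Level $j$ executes instruction $j+1$ of the controller. The counters of the controller are then at most $j+1<2^{j+1}$. Each new level adds leading bits 0, so the store represents the counters correctly. All levels share one output register. It changes only while a transposition of the controller is being simulated, and it then alternates between the two values being exchanged. So each passage $\#,*,b,*,\#$ produces exactly one answer in the sense of section 2, and that answer is $b$.

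It remains to turn level 0 into a smooth system. For each node of $U$ and each $\mu\in\mathcal M_0$, take a translate of the cube $|x|\le8N$ in $\mathbf R^k$, with all these translates disjoint. On the domain of the node's instruction, let $s$ be the ideal instruction, followed by translation to the cube of the next node and content. For a query this depends on the input symbol. For a read the domain consists of disjoint slabs, one for each $v$.

Thus each $s(\cdot,a)$ is prescribed by smooth formulas on finitely many disjoint compact sets. Extend it by cutoff functions to a smooth map of a large box into its interior, and let $s(\cdot,\sqcup)$ send some unused point to $x^0$. Let $F_0,F_1,F_\#$ be the unions of the cubes with the corresponding register value. Let $Q$ be the union of the query cubes in $F_\#$.

For every $d\ge k$, frozen noise of size $(r,\varepsilon)$ turns the system $(x,\theta)\mapsto(s(x,a),0)$ into a realization of size $(0,N^r\varepsilon)$. The theorem follows with $\varepsilon=\min\{N^{-r}\varepsilon_1,\ 1/(2N)\}$. ∎

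## 8 Conclusions

The collapse of bounded analog systems to finite automata does not follow from imprecision alone. A small error that is a fixed smooth function of the state can be met again in other coordinates, and so be made to cancel itself. A system can organize this cancellation with no reliable component and no knowledge of the error. Consequently, the universality of recurrent sigmoidal nets does not depend on exact weights or exact activation functions.

We have not tried to optimize $k$, $r$, or $\varepsilon$, and each controller instruction slows the system down by a further constant factor. It remains open what the least possible dimension and order of smoothness are, and how much of the slowdown is necessary.
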